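\documentclass[a4paper,aps,11pt,nofootinbib]{revtex4}
\usepackage{bm,amsmath,amssymb,amsthm}

\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Inferring the couplings of the Sherrington--Kirkpatrick model from the correlation matrix at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field formulas for the inverse Ising problem fail in a spin glass phase, where the measured correlations mix many states. I prove that, for the Sherrington--Kirkpatrick model with Gaussian couplings, the problem can nevertheless be solved from two-spin correlations alone. At every fixed temperature and for every fixed accuracy, a polynomial-time algorithm recovers the couplings to that accuracy in relative mean square, with high probability for large size $N$. Correlations measured on $O(N)$ independent configurations are enough. The external fields may be absent, uniform and at most $0.3$ in units of the temperature, or independent Gaussians of any strength whose mean is no larger in modulus than their standard deviation. Under the same assumptions, the first part of the work shows that the linear response formula of the TAP approximation is asymptotically exact, in a regularized trace-norm sense, inside the states. The second part inverts the resulting mixture by a convex program that needs neither the temperature nor the individual states.
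\end{abstract}

\maketitle

The fastest methods for inferring the couplings of an Ising model use only magnetizations and pairwise correlations. They compute the correlation matrix by linear response within a mean-field approximation and then invert the result \cite{KR,Tanaka}. Ricci-Tersenghi \cite{RT} compared these methods on several models, including the Sherrington--Kirkpatrick (SK) spin glass with and without a field. He found that all of them deteriorate at low temperature, and that in a field the TAP and Bethe formulas eventually have no solution. He left open whether a frustrated model in a field can be inferred at low temperature from its correlation matrix alone.

Later progress at low temperature has relied on richer data. Given the sampled configurations, the SK model can be learned in polynomial time at any fixed temperature \cite{CK}. Configurations can also be clustered into states before a mean-field formula is applied \cite{NB,DRT}, although Ref.~\onlinecite{DRT} argues that this is not suited to the SK glass phase. Moments of order proportional to $\max_i\sum_j|J_{ij}|$ are sufficient \cite{JSVLM}, but for the SK model this order grows like $\sqrt N$. Inverting the sufficient statistics is intractable in the worst case \cite{Montanari,BGS}.

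On the direct problem, the covariance matrix of the zero-field SK model is known to agree with the inverse TAP Hessian above the critical temperature \cite{AG,BSXY}. Related estimates have recently been used for sampling up to that temperature \cite{DLSS,DHMR}. Below it, the same formula has long been expected to hold inside each state \cite{BM,Plefka}. The TAP equations for the magnetizations have been proved in the states of generic mixed models \cite{AJ}. To my knowledge, neither the formula for the correlations nor a consistent polynomial-time inference method based on correlations had been established in the SK glass phase.

This work gives both, for Gaussian couplings, at every temperature, and for the fields allowed by condition (\ref{H}) below. Theorem~\ref{th:direct} is the linear response formula inside the states. It implies that the correlation matrix is close, in normalized trace norm, to a low-rank matrix plus a \emph{mixture} of resolvents of the coupling matrix. Such a mixture is the gradient of a convex function of the couplings. The true couplings are therefore the matrix best aligned with the data among those that pass a finite family of convex tests of randomness. Theorem~\ref{th:inverse} turns this remark into an algorithm, and so answers the question of Ref.~\onlinecite{RT} for these models. The Hamiltonian is not perturbed and no ansatz on replica symmetry breaking is made.

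\section{The model and its states}
\label{sec:model}

The measure on $s\in\{\pm1\}^N$ is
\begin{equation}
P(s)=\frac1Z\exp\Big[\sum_{i<j}J_{ij}s_is_j+\sum_ih_is_i\Big]\;,\qquad J=\beta G\;,\qquad G=\frac{W+W^T}{\sqrt{2N}}\;,
\end{equation}
where $W$ has independent standard Gaussian entries and $\beta>0$ is arbitrary. The diagonal of $J$ does not affect $P$. The fields, in which the temperature is absorbed, are independent Gaussians of mean $\bar h$ and standard deviation $\sigma\ge0$. Throughout the paper I assume
\begin{equation}
|\bar h|\le\max(0.3,\sigma)\;.
\label{H}
\end{equation}
Angular brackets denote averages over $P$, and $\E$ averages over all the randomness. The data of the inverse problem form the matrix $Q=\langle ss^T\rangle$. The letter $K$ denotes constants independent of $N$.

I write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, so that $\|X\|_1\le\sqrt N\|X\|_2$. If $(x,e)$ and $(y,f)$ are eigenpairs of symmetric matrices $X$ and $Y$, then
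\begin{equation}
e^T\big(a(X)-b(Y)\big)f=\big(a(x)-b(y)\big)\,e\cdot f\;,\qquad e^T(XY-I)f=(xy-1)\,e\cdot f\;.
\label{transfer}
\end{equation}
Summing squares over two orthonormal eigenbases turns scalar inequalities into Frobenius ones. For instance, $\|r(X)-r(Y)\|_2\le\Lip(r)\|X-Y\|_2$.

\subsection{States from a noisy observation}

To define states at finite $N$ I use stochastic localization \cite{Eldan,EM}. Draw $s^0$ from $P$ and observe $y_t=ts^0+B_t$, where $B$ is an independent Brownian motion in $\mathbb{R}^N$. Let $\cF_t$ be generated by $J$, $h$ and the observation up to time $t$. Given $\cF_t$, the law of $s^0$ is proportional to $P(s)e^{y_t\cdot s}$. I call it the \emph{state} at time $t$. Its averages are written $\langle\cdot\rangle_t$, its mean is $m_t$, its covariance matrix is $C_t$, its entropy is $\mathcal S_t$, and $q_t=|m_t|^2/N$.

The martingale $m_t$ satisfies $dm_t=C_t\,d\widetilde B_t$, where $d\widetilde B_t=dy_t-m_t\,dt$ is a Brownian increment. Together with the relation between information and mean square error \cite{GSV}, this gives, for $u\le t$,
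\begin{equation}
\E|m_t-m_u|^2=N\,\E(q_t-q_u)=\int_u^t\E\|C_v\|_2^2\,dv\;,\qquad
\E\,\mathcal S_u=\frac N2\int_u^\infty\E(1-q_v)\,dv\;.
\label{SL}
\end{equation}
By the law of total covariance,
\begin{equation}
C_u-\E[C_t|\cF_u]\ \text{ is positive semidefinite, with trace }\ N\,\E[q_t-q_u|\cF_u]\;.
\label{total}
\end{equation}
The best affine estimate of $s^0$ from $y_{t+\kappa}-y_t$ has error covariance $C_t(I+\kappa C_t)^{-1}$. The conditional mean does at least as well, so
\begin{equation}
\tr\big[\kappa C_t^2(I+\kappa C_t)^{-1}\big]\le N\,\E[q_{t+\kappa}-q_t|\cF_t]\;.
\label{linear}
\end{equation}
A bounded sequence of times $t=t(N)$ is called \emph{pure} if $\E\|C_t\|_2^2=o(N^2)$.

\subsection{The cavity computation}

Let $g=(J_{Nj})_{j<N}$; products such as $g\cdot s$ run over $j<N$. Primes refer to the cavity system, made of the first $N-1$ spins with their couplings and fields. Under a reference law $\Prob_*$, the first $N-1$ coordinates of $s^0$ and $y$ are generated by the cavity system. The variables $g$, $h_N$, the last coordinate of $B$ and a uniform sign $s^0_N$ are independent of this cavity process and of each other. The true law has density
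\begin{equation}
\varrho=\frac{\exp[s^0_N(h_N+g\cdot s^0)]}{\cZ}\;,\qquad \cZ=\big\langle\cosh(h_N+g\cdot s)\big\rangle'\ge1\;,
\label{density}
\end{equation}
with respect to $\Prob_*$. All moments of $\varrho$ and $1/\varrho$ under $\Prob_*$ are bounded in $N$. Convergence to zero in probability is therefore the same under the two laws.

Put $X_t=\atanh m_{t,N}$. The next lemma is the usual cavity derivation of the TAP equations \cite{TAP,Talagrand,Chatterjee}.

\begin{lemma}
\label{lem:cavity}
For $t$ in a bounded interval, all moments of $\cosh X_t$ are bounded uniformly in $N$ and $t$. At pure times, in probability,
\begin{equation}
\|C'_t\|_2/N\to0\;,\qquad q_t-q'_t\to0\;,\qquad X_t-h_N-y_{t,N}-g\cdot m'_t\to0\;,
\label{cav}
\end{equation}
and, in mean square,
\begin{gather}
X_t-h_N-y_{t,N}-(Jm_t)_N+\beta^2(1-q_t)\,m_{t,N}\to0\;,\label{TAP}\\
(JC_t)_{NN}-\beta^2(1-q_t)(1-m_{t,N}^2)\to0\;.\label{energy}
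\end{gather}
\end{lemma}

\begin{proof}
Let $H(s)=h_N+y_{t,N}+g\cdot s$. Conditioning on the other spins gives $1-m_{t,N}^2\ge\langle\sech^2H\rangle_t$, whence $\cosh^2X_t\le\langle\cosh^2H\rangle_t$. A draw from the state has the same joint law with $\cF_t$ as $s^0$. By Eq.~(\ref{density}), $H(s^0)$ and $g\cdot s^0$ have bounded exponential moments of all orders. This proves the first claim. It also bounds all moments of the terms in Eqs.~(\ref{TAP}) and (\ref{energy}), so it suffices to prove these in probability.

The overlap $s^1\cdot s^2/N$ of two draws from the state has mean $q_t$ and variance $(\|C_t\|_2^2+2m_t^TC_tm_t)/N^2$. At a pure time, four draws thus satisfy $(s^1\cdot s^2-s^3\cdot s^4)/N\to0$. Their first $N-1$ coordinates have density $\prod_a\cosh H(s^a)/\langle\cosh H\rangle'_t$ with respect to draws from the cavity state. This density and its inverse have bounded moments, so the same convergence holds in the cavity state. The overlap there has vanishing variance, and it is close to both $q_t$ and $q'_t$. This gives the first two limits in Eq.~(\ref{cav}).

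For two draws from the cavity state, the Gram matrix of the vectors $(s^a-m'_t)/\sqrt N$ is therefore $(1-q'_t)I+o(1)$. Computing a second moment over $g$ yields
\[
\big\langle f\big(g\cdot(s-m'_t)\big)\big\rangle'_t-\E_zf\big(\beta\sqrt{1-q'_t}\,z\big)\to0
\]
for $f(x)=e^{\pm x}$ and $f(x)=xe^{\pm x}$, where $z$ is a standard Gaussian. Inserting this in $e^{2X_t}=\langle e^H\rangle'_t/\langle e^{-H}\rangle'_t$ gives the last limit in Eq.~(\ref{cav}). In the same way,
\begin{align*}
\langle g\cdot s\rangle_t&=\frac{\langle g\cdot s\,\cosh H\rangle'_t}{\langle\cosh H\rangle'_t}=g\cdot m'_t+\beta^2(1-q_t)\,m_{t,N}+o(1)\;,\\
\langle s_N\,g\cdot s\rangle_t&=\frac{\langle g\cdot s\,\sinh H\rangle'_t}{\langle\cosh H\rangle'_t}=m_{t,N}\,g\cdot m'_t+\beta^2(1-q_t)+o(1)\;.
\end{align*}
Since $J_{NN}\to0$, Eqs.~(\ref{TAP}) and (\ref{energy}) follow.
\end{proof}

The sites are exchangeable. So at pure times Eq.~(\ref{energy}) implies
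\begin{equation}
\E\Big|\frac1N\tr(JC_t)-\beta^2(1-q_t)^2\Big|\to0\;.
\label{trJC}
\end{equation}

\section{The states do not split further}
\label{sec:nosplit}

Two time scales matter. At time $\theta/N$, with $\theta$ fixed, the magnetizations of the states will be visible in the leading eigenvectors of $Q$. At a fixed time $t>0$ it will be possible to differentiate the TAP equations. Between these scales a state could in principle break into many smaller ones, as happens at the glass transition of $p$-spin models. This Section excludes that possibility. Define
\[
\omega(\theta,t)=\limsup_{N\to\infty}\E(q_t-q_{\theta/N})\;,
\]
which is nonnegative, nonincreasing in $\theta$ and nondecreasing in $t$.

\begin{proposition}
\label{prop:nosplit}
Under condition (\ref{H}), $\inf_{\theta,t>0}\omega(\theta,t)=0$.
\end{proposition}

Take any sequence of sizes and any $\theta_N\to\infty$ with $\theta_N=o(N)$. By Eq.~(\ref{SL}), $\int_0^\infty\E\|C_t\|_2^2\,dt\le N$. Hence there is a pure time $t_\circ\in[\theta_N/2N,\theta_N/N]$. Moreover, along a subsequence, almost every fixed $t>0$ is pure. Let $\cT$ be a countable dense set of such fixed times.

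\subsection{Reduction to a single spin}

\begin{lemma}
\label{lem:limit}
Along a further subsequence, the variables $(q_t,X_t)$, for $t\in\cT$ and $t=t_\circ$, converge jointly in law. Denote the limits by $(q_t,X_t)$ and $(q_\circ,X_\circ)$, let $\cG$ be generated by the limiting $q$'s, and set
\[
\gamma_t=t+\beta^2(q_t-q_\circ)\;.
\]
Then $\gamma_t$ is positive and increasing. Given $\cG$, the $X_t$ are distributed, jointly with $X_\circ$, as $\Xi(\gamma_t)$, where
\[
\Xi(\gamma)=X_\circ+\gamma\varsigma+b_\gamma\;.
\]
Here $\varsigma$ is a sign with conditional mean $\tanh X_\circ$, and $b$ is an independent Brownian motion. The function $F(\gamma)=\E[\tanh^2\Xi(\gamma)|\cG]$ satisfies
\begin{equation}
F(0)=q_\circ\;,\qquad F(\gamma_t)=q_t\;,
\label{fixed}
\end{equation}
and it is almost surely strictly increasing and strictly concave.
\end{lemma}

\begin{proof}
Choose a subsequence along which all the $q'_t$, $g\cdot m'_t$ and $y_{t,N}$, together with $g\cdot s^0$, $h_N$, $s^0_N$ and $\cZ$, converge jointly in law under $\Prob_*$. The density $\varrho$ is a uniformly integrable continuous function of these variables. They therefore converge under the true law too, to the same limit reweighted by $\varrho$. By Eq.~(\ref{cav}), $X_\circ$ is the limit of $U=h_N+g\cdot m'_{t_\circ}$. Let $\varsigma$ be the limit of $s^0_N$.

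Fix $t_1<\dots<t_p$ in $\cT$. Put $t_0=t_\circ$ and $t_{p+1}=\infty$, with $m'_\infty$ the cavity part of $s^0$. Under $\Prob_*$, given the cavity observation up to time $t_{a-1}$, the increment $d_a=m'_{t_a}-m'_{t_{a-1}}$ is centred. Its covariance is at most $C'_{t_{a-1}}$, which has norm $o(N)$. So $d_a$ has scalar product $o(N)$ with $m'_{t_\circ}$, with the earlier increments, and with any independent draw from the unconditioned cavity measure. In particular $|d_a|^2/N=q'_{t_a}-q'_{t_{a-1}}+o(1)$.

Replacing $\cZ$ by an average over $n$ independent draws makes a mean square error $O(1/n)$, uniformly in $N$. Given the cavity process and the draws, all scalar products with $g$ are jointly Gaussian. Let $N\to\infty$ and then $n\to\infty$. Under the reference law and given $\cG$, the limits $\zeta_a$ of $g\cdot d_a$ are then independent centred Gaussians of variances $v_a=\beta^2(q_{t_a}-q_{t_{a-1}})$. They are independent of $X_\circ$, $\cZ$, $\varsigma$ and the last coordinate of $B$.

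The limiting density is $\exp[\varsigma(X_\circ+\sum_a\zeta_a)]/\cZ$. It gives $\varsigma$ the conditional mean $\tanh X_\circ$ and shifts $\zeta_a$ by $\varsigma v_a$. Adding the increments of $y_{t,N}$ gives the stated law of the $X_t$. Equation (\ref{fixed}) holds because, by exchangeability, $\E[m_{t,N}^2f]=\E[q_tf]$ for every bounded continuous function $f$ of finitely many $q$'s.

It remains to study $F$. The conditional mean of $\varsigma$ given $\Xi$ up to $\gamma$ is $\tanh\Xi(\gamma)$, a martingale with diffusion coefficient $\sech^2\Xi$. It\^o's formula gives
\[
F'=\E[\sech^4\Xi\,|\,\cG]>0\;,\qquad F''=\E[4\sech^4\Xi-6\sech^6\Xi\,|\,\cG]\;.
\]
Sum over $\varsigma$ and undo the Gaussian shift. This shows that $F''(\gamma)$ is a positive multiple of
\begin{equation}
\E_*\big[\psi(X_\circ+\sqrt\gamma z)/\cZ\,\big|\,\cG\big]\;,\qquad \psi=4\sech^3-6\sech^5\;,
\label{Fsecond}
\end{equation}
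with $z$ an independent standard Gaussian.

The even function $\psi$ is negative for $|x|<x_0=\operatorname{asinh}(1/\sqrt2)=0.658\ldots$ and positive beyond. Its primitive is
\[
\int_0^x\psi=-\tfrac32\sech^3x\,\tanh x-\tfrac14\sech x\,\tanh x-\tfrac14\arctan\sinh x\;.
\]
The negative and positive parts thus have integrals $\int_0^\infty\psi_-=0.743\ldots$ and $\int_0^\infty\psi_+=0.350\ldots$. It follows that
\begin{equation}
\int_I\psi_+\le\frac12\int_I\psi_-\quad\text{for every interval $I$ whose centre lies in $[-0.3,0.3]$.}
\label{interval}
\end{equation}
Indeed, if $0\in I$ one can split $I$ at $0$, and each part that extends beyond $\pm x_0$ contains the whole negative part on its side. If $0\notin I$, then $I\subset[-0.6,0.6]$, where $\psi_+=0$.

Now return to finite $N$, fix the cavity process and $\gamma>0$, and let $I_\pm=\E_*[\psi_\pm(U+\sqrt\gamma z)/\cZ]$.

Suppose first that $|\bar h|\le0.3$. Let $\cZ_0$ be $\cZ$ with $h_N$ replaced by $h_N-\bar h$, so that $e^{-0.3}\le\cZ/\cZ_0\le e^{0.3}$. As a function of $(h_N-\bar h,g)$, $\cZ_0$ is even, and it is log-convex because it is a positive combination of exponentials. The Gaussian law of $(h_N-\bar h,g,z)$ divided by $\cZ_0$ is therefore even and log-concave. By Pr\'ekopa's theorem \cite{Prekopa}, so is its image under the linear form $U-\bar h+\sqrt\gamma z$. That image is then a mixture of uniform measures on centred intervals, and Eq.~(\ref{interval}) gives $I_+\le\frac12e^{0.6}I_-\le0.92\,I_-$.

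Suppose instead that $|\bar h|\le\sigma$, with $\sigma>0$. The integrands are even in $(h_N,g,z)$, so the law of $h_N$ may be symmetrized. Its density becomes proportional to $e^{-x^2/2\sigma^2}\cosh(\bar hx/\sigma^2)$, which is even and log-concave. The same argument, with no shift, gives $I_+\le\frac12I_-$.

The inequality $I_+\le0.92\,I_-$ passes to the limit after multiplication by any nonnegative bounded continuous function of finitely many $q'$'s. It therefore holds conditionally on $\cG$, for rational $\gamma$ and then for all $\gamma>0$ by continuity. The limiting $I_-$ is positive, so the expression (\ref{Fsecond}) is negative.
\end{proof}

Condition (\ref{H}) is used nowhere else. A monotonicity of the same kind, for a single Gaussian cavity field, underlies Chen's determination of the de Almeida--Thouless line in a centred Gaussian field \cite{Chen}. Here log-concavity takes care of the unknown weights of all the other states, which enter through $\cZ$.

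\subsection{An entropy balance}

Let $\mathsf H(m)$ be the entropy of one spin of mean $m$. The next lemma bounds the entropy of a state by its TAP value. It uses many nearly orthogonal replicas, an idea due to Subag \cite{Subag}.

\begin{lemma}
\label{lem:entropy}
At pure times, $\ \frac1N\E\,\mathcal S_t\le\E\,\mathsf H(m_{t,N})-\frac{\beta^2}4\E(1-q_t)^2+o(1)$.
\end{lemma}

\begin{proof}
Draw $s^1,\dots,s^n$ from the state. Let $\nu$ be the law of $n$ configurations under which the sites are independent, and the $n$ spins at a site are tosses of a coin with uniformly random bias. A word with $j$ plus signs has probability $1/[(n+1)\binom nj]$. This is at least $1/(n+1)$ times its probability under any fixed bias.

Let $\mathcal D$ be the relative entropy of the law of $(J,s^1,\dots,s^n)$ with respect to the product of the law of $J$ and $\nu$. The entropy of the draws given $J$ is at least their entropy given $\cF_t$. Hence
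\[
\mathcal D\le nN\,\E\,\mathsf H(m_{t,N})+N\ln(n+1)-n\,\E\,\mathcal S_t\;.
\]

For a lower bound, let $\bar s$ be the mean of the draws and $Y=\sum_a(s^a-\bar s)(s^a-\bar s)^T$. The variable
\[
T=\tfrac12\tr(JY)-\frac{\beta^2}{4N}\|Y\|_2^2
\]
has $\E e^T=1$ under the product law. So $\mathcal D\ge\E T$, with the expectation now under the true law. One has $\E\tr(JY)=(n-1)\E\tr(JC_t)$. By purity the Gram matrix of the vectors $(s^a-\bar s)/\sqrt N$ has entries $(1-q_t)(\delta_{ab}-1/n)+o(1)$, so $\|Y\|_2^2/N^2=(n-1)(1-q_t)^2+o(1)$. With Eq.~(\ref{trJC}),
\[
\mathcal D/N\ge(n-1)\tfrac{\beta^2}4\,\E(1-q_t)^2-o(1)\;.
\]
Compare the two bounds, divide by $n$, and let $N\to\infty$ and then $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nosplit}]
The argument is an area rule, like the Maxwell construction of coding theory \cite{MMU}. In the limit of Lemma~\ref{lem:limit}, put
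\[
\tau(\gamma)=\gamma-\beta^2\big(F(\gamma)-F(0)\big)\;.
\]
This function is strictly convex, vanishes at $0$ and tends to infinity. Let $\gamma_*\ge0$ be its largest zero. By Eq.~(\ref{fixed}), $\tau(\gamma_t)=t$, so $\gamma_t$ is the inverse of $\tau$ on $(\gamma_*,\infty)$. Use this to define $\gamma_t$ for all $t>0$. By monotonicity, $\E q_t$ converges to $\E F(\gamma_t)$ for all such $t$. Equation (\ref{SL}) and Fatou's lemma give
\[
\liminf\frac1N\E\,\mathcal S_{t_\circ}\ge\frac12\,\E\int_{\gamma_*}^\infty(1-F)\,\tau'\,d\gamma\;.
\]
The entropy formula in Eq.~(\ref{SL}), applied to the single spin $\varsigma$, reads $\E[\mathsf H(\tanh X_\circ)|\cG]=\frac12\int_0^\infty(1-F)\,d\gamma$. Also $(1-q_\circ)^2=2\int_0^\infty(1-F)F'\,d\gamma$. Lemma~\ref{lem:entropy} therefore says that
\[
\limsup\frac1N\E\,\mathcal S_{t_\circ}\le\frac12\,\E\int_0^\infty(1-F)\,\tau'\,d\gamma\;.
\]
Subtracting and integrating by parts,
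\[
0\le\E\int_0^{\gamma_*}(1-F)\,\tau'\,d\gamma=\E\int_0^{\gamma_*}F'\,\tau\,d\gamma\;.
\]
Since $F'>0$ and $\tau<0$ on $(0,\gamma_*)$, this forces $\gamma_*=0$ almost surely. Thus $\gamma_t$ is a concave function of $t$ that vanishes at $0$. Using $\gamma_t\le t+\beta^2$, the limiting variables satisfy
\begin{equation}
\lim_{t\to0}q_t=q_\circ\;,\qquad\gamma_{t+\delta}-\gamma_t\le(1+\beta^2/t)\,\delta\;.
\label{regular}
\end{equation}

If the infimum of $\omega$ were larger than some $c>0$, there would be increasing sizes $N_j\ge j^2$ with $\E(q_{1/j}-q_{j/N_j})\ge c$. Apply the above with $\theta_{N_j}=j$. In the limit $\E(q_t-q_\circ)\ge c$ for all $t\in\cT$, which contradicts Eq.~(\ref{regular}).
\end{proof}

\section{Linear response inside the states}
\label{sec:response}

The TAP prediction for the inverse of $C_t$ is $D_t-J$, up to a term that is negligible in normalized Frobenius norm. Here $D_t$ is diagonal, with
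\begin{equation}
(D_t)_{ii}=\frac1{1-m_{t,i}^2}+\beta^2(1-q_t)\;.
\end{equation}
In the glass phase $D_t-J$ is expected to have eigenvalues arbitrarily close to zero \cite{BM}, so its inverse must be regularized.

\begin{theorem}
\label{th:direct}
Fix any $\beta>0$ and fields satisfying (\ref{H}). For each $\kappa>0$, let $r_\kappa$ be a bounded Lipschitz function on $\mathbb{R}$ with $r_\kappa(x)=1/(\kappa+x)$ for $x\ge0$. Then, with $u=\theta/N$,
\[
\lim_{\kappa\to0}\ \limsup_{\theta\to\infty}\ \limsup_{N\to\infty}\ \frac1N\,\E\big\|C_u-r_\kappa(D_u-J)\big\|_1=0\;.
\]
\end{theorem}

\begin{proof}
Fix $\kappa\le1$ and $\theta$, and write $r=r_\kappa$. Take a subsequence that attains the upper limit in $N$, and refine it as in Section~\ref{sec:nosplit}, with $\theta_N=\sqrt N$. Let $t\le\kappa$ and $t+\delta$ belong to $\cT$, with $0<\delta\le1$. Put
\[
A=D_t-J\;,\qquad d=m_{t+\delta}-m_t\;,\qquad z=(B_{t+\delta}-B_t)/\sqrt\delta\;.
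\]
Subtracting the TAP equations (\ref{TAP}) at the two times gives
\begin{equation}
Ad-\sqrt\delta\,z=\delta s^0+\beta^2(q_{t+\delta}-q_t)\,m_{t+\delta}-w+\eta\;,
\label{difference}
\end{equation}
where $\E|\eta|^2=o(N)$ and $w_i=\atanh m_{t+\delta,i}-\atanh m_{t,i}-d_i/(1-m_{t,i}^2)$.

The logarithm of $\sech^2$ is $2$-Lipschitz. So $|w_N|\le x^2e^{2|x|}$, where $x=X_{t+\delta}-X_t$. By Lemma~\ref{lem:limit}, given $\cG$ and $\varsigma$, the limit of $x$ is Gaussian with variance $\gamma_{t+\delta}-\gamma_t$ and a mean of the same modulus. By Eq.~(\ref{regular}) this quantity is $O(\delta)$, and so is the limit of $q_{t+\delta}-q_t$. Lemma~\ref{lem:cavity} supplies uniform integrability. Therefore
\[
\frac1N\,\E\big|Ad-\sqrt\delta\,z\big|^2\le K_t\,\delta^2+o(1)\;.
\]

The vector $z$ is standard Gaussian and independent of $(\cF_t,s^0)$. The Jacobian of the magnetization with respect to $y$ is the covariance. Gaussian integration by parts then gives $\E[dz^T|\cF_t]=\sqrt\delta\,\bar C$, where $\bar C=\E[C_{t+\delta}|\cF_t]$. Hence
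\[
\sqrt\delta\,(A\bar C-I)=\E\big[(Ad-\sqrt\delta\,z)\,z^T\,\big|\,\cF_t\big]\;.
\]
Bessel's inequality, applied to each row, yields
\begin{equation}
\frac1N\,\E\|A\bar C-I\|_2^2\le K_t\,\delta+o(1)\;.
\label{AC}
\end{equation}

For real $a$ and $c\ge0$ one has $|r(a)-c/(1+\kappa c)|\le K_r|ac-1|$. If $|ac-1|\ge1/2$, this holds because both terms on the left are bounded. Otherwise $a>0$ and $r(a)=c/(ac+\kappa c)$, and the bound holds with constant $1/\kappa$. By Eq.~(\ref{transfer}),
\[
\|C_t-r(A)\|_1\le\tr(C_t-\bar C)+\tr\big[\kappa\bar C^2(I+\kappa\bar C)^{-1}\big]+K_r\sqrt N\,\|A\bar C-I\|_2\;.
\]
Since $C_t-\bar C$ is positive semidefinite, the middle term can only increase if $\bar C$ is replaced by $C_t$. Use Eqs.~(\ref{total}), (\ref{linear}) and (\ref{AC}), and let $\delta\to0$ after $N\to\infty$. The result is
\begin{equation}
\frac1N\,\E\|C_t-r(D_t-J)\|_1\le\E(q_{t+\kappa}-q_t)+o(1)\;.
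\label{fixedtime}
\end{equation}

It remains to go back to time $u$. The moment bounds of Lemma~\ref{lem:cavity}, the Cauchy--Schwarz inequality and Eq.~(\ref{SL}) give $\E\|D_t-D_u\|_2^2\le KN[\E(q_t-q_u)]^{1/2}$. Together with Eqs.~(\ref{total}) and (\ref{fixedtime}),
\[
\frac1N\,\E\|C_u-r(D_u-J)\|_1\le\E(q_{t+\kappa}-q_u)+K\Lip(r)\,[\E(q_t-q_u)]^{1/4}+o(1)\;.
\]
As $t$ can be arbitrarily small, the upper limit in $N$ is at most $\omega(\theta,2\kappa)+K\Lip(r)\,\omega(\theta,0^+)^{1/4}$. By Proposition~\ref{prop:nosplit} and the monotonicity of $\omega$, this vanishes when $\theta\to\infty$ and then $\kappa\to0$.
\end{proof}

Let $\E_y$ denote the average over the observation at fixed couplings and fields. Then
\begin{equation}
Q=\E_y\,m_um_u^T+\E_y\,C_u\;.
\label{mixture}
\end{equation}
By Theorem~\ref{th:direct}, the second term is close to a mixture of regularized resolvents. All of them contain the same $J$, but each has its own diagonal. With a single state, inverting the matrix would expose $J$, as in the standard formulas. A mixture calls for a different method.

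\section{A method for the inverse Ising problem}
\label{sec:method}

The input $\widehat Q$ is either $Q$ itself or the average of $ss^T$ over $M$ independent equilibrium configurations. The method has two parameters, a number $\kappa\in(0,1]$ and an integer $k$. Let $\phi$ be a convex function with $\phi'=-r$, where
\[
r(x)=\frac1{\kappa+x}\quad(x\ge0)\;,\qquad r(x)=\frac1\kappa-\tanh x\quad(x<0)\;.
\]
Thus $\tr\phi$ is a regularized form of $-\ln\det$. On each interval $[-a,a]$, $\phi''$ is bounded below by a constant $c_a>0$ that does not depend on $\kappa$.

\begin{enumerate}
\item Compute the $k$ leading unit eigenvectors $e_1,\dots,e_k$ of $\widehat Q$ and the projector $\Pi$ on their span. Set $S=(I-\Pi)\widehat Q(I-\Pi)$.

\item Give site $i$ the label $\xi_i=\sqrt N\,(e_{1,i},\dots,e_{k,i})$. Cut the ball of radius $k$ in $\mathbb{R}^k$ into a fixed finite family of cells of diameter at most $1/k$. Sites with labels in the same cell form a block, and those with labels outside the ball form one more block. Let $\mathcal L$ be the set of diagonal matrices that are constant on blocks and have entries in $\{0,1/k,2/k,\dots,k\}$.

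\item Draw an independent copy $G_0$ of $G$. Among symmetric matrices $G'$, maximize $\tr(SG')$ to within $N/k$, subject to
\begin{equation}
\|G'\|\le3\;,\qquad\tr\phi(L-G')\le\tr\phi(L-G_0)+N/k\quad\text{for all }L\in\mathcal L\;.
\label{program}
\end{equation}

\item Return $J'=\beta'G'$, where $\beta'=N\tr(SG')/(\tr S)^2$.
\end{enumerate}

The size of $\mathcal L$ is bounded in terms of $k$ alone, and the constraints are convex. If $\|G_0\|\le5/2$, the feasible set contains a ball of fixed radius around $G_0$, and the ellipsoid method \cite{GLS} performs step 3 in time polynomial in $N$. If $\|G_0\|>5/2$ or $\tr S=0$, the algorithm returns zero. The parameters $\beta$, $\bar h$ and $\sigma$ are not used.

The error is measured as in Ref.~\onlinecite{RT}:
\[
\Delta_J=\Bigg[\frac{\sum_{i<j}(J'_{ij}-J_{ij})^2}{\sum_{i<j}J_{ij}^2}\Bigg]^{1/2}\;.
\]

\begin{theorem}
\label{th:inverse}
Consider the SK model with Gaussian couplings, any $\beta>0$, and fields satisfying (\ref{H}). Let $\widehat Q$ be exact, or measured on $M\ge kN$ independent configurations. Then, for every $\varepsilon>0$,
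\[
\lim_{\kappa\to0}\ \limsup_{k\to\infty}\ \limsup_{N\to\infty}\ \Prob(\Delta_J>\varepsilon)=0\;.
\]
\end{theorem}

A number of measurements of order $N$ cannot be avoided. Indeed $M$ configurations contain $MN$ bits, while describing $N(N-1)/2$ independent Gaussians with small relative error takes of the order of $N^2$ bits.

The link between pure states and extensive eigenvalues of $Q$, used in steps 1 and 2, was pointed out in Ref.~\onlinecite{Sinova}. Step 3 is modelled on the principle that gradients of convex functions give optimal couplings, whose matrix version is studied in free probability \cite{GJNS}. No result from those works is needed below.

\section{Accuracy of the inferred couplings}
\label{sec:proof}

This Section proves Theorem~\ref{th:inverse}. Introduce a state at time $u=\theta/N$, generated independently of the measurements given $(J,h)$, and write $m=m_u$, $D=D_u$. The average $\E_y$ is taken with the measurements and $G_0$ held fixed. I call a quantity \emph{small} if it tends to zero in probability when the upper limits $N\to\infty$, $k\to\infty$, $\theta\to\infty$, $\kappa\to0$ are taken in this order. The algorithm does not depend on $\theta$, so it suffices to show that $\Delta_J$ is small.

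The measurement noise satisfies $\E\|\widehat Q-Q\|_2^2\le N/k$, and therefore $\E\|\widehat Q-Q\|_1\le N/\sqrt k$.

\subsection{The states are nearly constant on the blocks}

Write $s_\perp=(I-\Pi)s$, and similarly $m_\perp$. Given $(J,h)$, the vector $y_u$ has density $\langle e^{y\cdot s-\theta/2}\rangle$ with respect to a centred Gaussian of covariance $uI$. Let $\E_0$ be the average over that Gaussian. Then
\[
\E_y|m_\perp|=\E_0\big|\langle s_\perp e^{y\cdot s-\theta/2}\rangle\big|
\le\big\langle s^1_\perp\cdot s^2_\perp\;e^{u\,s^1\cdot s^2}\big\rangle^{1/2}
\le e^{\theta/2}\,\big\|(I-\Pi)Q(I-\Pi)\big\|_2^{1/2}\;.
\]
The matrix $S$ is positive semidefinite, with trace at most $N$ and norm at most $N/k$. The last Frobenius norm is thus at most $N/\sqrt k+\|\widehat Q-Q\|_2$. For fixed $\theta$, it follows that $\E|m_\perp|^2/N\to0$ when $N\to\infty$ and then $k\to\infty$.

One has $(\Pi m)_i=\xi_i\cdot c$ for a vector $c$ with $|c|\le1$. So $\Pi m$ varies by at most $1/k$ within a cell. Since $\sum_i|\xi_i|^2=kN$, at most $N/k$ labels lie outside the ball. Hence $m$ is within distance $|m_\perp|+2\sqrt{N/k}$ of a vector in $[-1,1]^N$ that is constant on blocks.

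The function $1/(1-x^2)$ becomes Lipschitz when truncated at a fixed height. By Lemma~\ref{lem:cavity}, the mean square error of this truncation vanishes, uniformly in $N$, as the height grows. Let $L$ be the element of $\mathcal L$ closest to $D/\beta$ in Frobenius norm. For fixed $\theta$ we obtain
\begin{equation}
\lim_{k\to\infty}\limsup_{N\to\infty}\frac1N\,\E\|\beta L-D\|_2^2=0\;.
\label{LD}
\end{equation}
Moreover $0\in\mathcal L$, so $\|L\|_2\le2\|D\|_2/\beta$. For $N\ge\theta$ this gives $\E\|L\|_2^2\le KN$, with $K$ independent of $k$, $\theta$ and $\kappa$.

Put $R=\beta^{-1}r(L-G)$ and $\bar R=\E_yR$. The function $\beta^{-1}r(x/\beta)$ is bounded, Lipschitz, and equal to $1/(\beta\kappa+x)$ for $x\ge0$. By Theorem~\ref{th:direct} and Eq.~(\ref{LD}), $\E_y\|C_u-R\|_1/N$ is small. Compressing Eq.~(\ref{mixture}) by $I-\Pi$ gives
\[
\|S-\bar R\|_1\le\|\widehat Q-Q\|_1+\E_y|m_\perp|^2+\E_y\|C_u-R\|_1+2k\|\bar R\|\;,
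\]
and $\|\bar R\|\le(1+1/\kappa)/\beta$. Therefore
\begin{equation}
\frac1N\|S-\bar R\|_1\quad\text{and}\quad\frac1N\|S-\E_yC_u\|_1\quad\text{are small.}
\label{SR}
\end{equation}

\subsection{The program finds the couplings up to their scale}

The blocks depend on $G$, so the feasibility of $G$ needs a uniform estimate. For any fixed diagonal matrix $\Lambda$, the function $\tr\phi(\Lambda-G)$ is $\sqrt2(1+1/\kappa)$-Lipschitz in $W$. By Gaussian concentration, it deviates from its mean by more than $N/2k$ with probability at most $2e^{-cN^2}$, where $c=c(k,\kappa)>0$. There are only $(k^2+1)^N$ diagonal matrices with entries in the grid. With probability tending to one, then,
\[
|\tr\phi(\Lambda-G)-\tr\phi(\Lambda-G_0)|\le N/k
\]
for all of them, and also $\|G\|,\|G_0\|\le5/2$. From now on I work on this event. The matrix $G$ is feasible, and the output $G'$ of step 3 satisfies
\begin{equation}
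\tr[S(G'-G)]\ge-N/k\;,\qquad\tr\phi(L-G')-\tr\phi(L-G)\le2N/k\;.
\label{opt}
\end{equation}

Let $(x,e)$ and $(x',f)$ run over orthonormal eigenbases of $L-G$ and $L-G'$ respectively. Define
\begin{align*}
\mathcal B&=\tr\phi(L-G')-\tr\phi(L-G)-\beta\tr[R(G'-G)]\\
&=\sum_{e,f}(e\cdot f)^2\big[\phi(x')-\phi(x)-\phi'(x)(x'-x)\big]\;.
\end{align*}
Every term of the sum is nonnegative. Average over the states and use Eq.~(\ref{opt}) together with $\|G'-G\|\le6$:
\[
\E_y\mathcal B+\beta\tr[S(G'-G)]\le2N/k+6\beta\,\|S-\bar R\|_1\;.
\]
The first term on the left is nonnegative and the second is at least $-\beta N/k$. By Eq.~(\ref{SR}),
\begin{equation}
\frac1N\E_y\mathcal B\quad\text{and}\quad\frac1N\tr[S(G'-G)]\quad\text{are small.}
\label{Bsmall}
\end{equation}

By Eq.~(\ref{transfer}), $\|G'-G\|_2^2=\sum_{e,f}(e\cdot f)^2(x'-x)^2$. Fix $a>3$. All the eigenvalues are at least $-3$, so the terms with $x,x'\le a$ sum to at most $2\mathcal B/c_a$. The terms containing a given eigenvector sum to at most $\|G'-G\|^2\le36$. Each of the two matrices has at most $\|L\|_2^2/(a-3)^2$ eigenvalues above $a$. Averaging over the states,
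\[
\frac1N\|G'-G\|_2^2\le\frac2{c_a}\,\frac{\E_y\mathcal B}N+\frac{72}{(a-3)^2}\,\frac{\E_y\|L\|_2^2}N\;.
\]
The first term is small for every fixed $a$, and the second has mean at most $K/(a-3)^2$. Since $a$ is arbitrary, $\|G'-G\|_2^2/N$ is small.

\subsection{The scale}

Let $\bar q=\E q_u$. By Lemma~\ref{lem:cavity}, $1-\bar q\ge1/\E\cosh^2X_u$ is bounded away from zero. The Appendix shows that $q_u-\bar q$ and $\tr(JC_u)/N-\beta^2(1-\bar q)^2$ tend to zero in mean. Since $\tr C_u=N(1-q_u)$, Eqs.~(\ref{SR}) and (\ref{Bsmall}) imply that
\[
\frac1N\tr S-(1-\bar q)\qquad\text{and}\qquad\frac1N\tr(SG')-\beta(1-\bar q)^2
\]
are small. So $\beta'-\beta$ is small. Finally,
\[
\|J'-J\|_2\le\beta\|G'-G\|_2+3\sqrt N\,|\beta'-\beta|\;,
\]
while $\sum_{i<j}J_{ij}^2/N\to\beta^2/2$. Hence $\Delta_J$ is small, and Theorem~\ref{th:inverse} is proved. \qed

\section{Conclusions}

For the SK model with Gaussian couplings and fields obeying (\ref{H}), the spin glass phase is no obstacle to inferring the couplings from the correlation matrix. Linear response remains correct inside the states, and the data are a mixture of the responses of different states. A convex program undoes this mixture in polynomial time, from a number of measurements proportional to $N$.

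The result is asymptotic. The proof gives no useful values of $k$ and $\kappa$, the number of constraints grows very fast with $k$, and I make no claim about small systems. The couplings are recovered in mean square, and the fields are not inferred.

Uniform fields stronger than $0.3$, in units of the temperature, are not covered. The only missing step for them is the strict concavity of $F$ in Lemma~\ref{lem:limit}. Both theorems hold for any $(\beta,\bar h,\sigma)$ at which that concavity can be established.

\appendix

\section{All states have the same self-overlap}

Here I prove, under condition (\ref{H}) and with $u=\theta/N$ and $\bar q=\E q_u$, that
\begin{equation}
\lim_{\theta\to\infty}\limsup_{N\to\infty}\Big(\E|q_u-\bar q|+\E\Big|\frac1N\tr(JC_u)-\beta^2(1-\bar q)^2\Big|\Big)=0\;.
\label{selfav}
\end{equation}

Two published results are needed. The first is the Brascamp--Lieb inequality \cite{BL}. It says that a density proportional to $e^{-|w|^2/2-V(w)}$, with $V$ convex, satisfies $\operatorname{Var}f\le\E|\nabla f|^2$.

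The second is the Parisi formula \cite{TalagrandParisi,Talagrand}. It says that $N^{-1}\ln Z$ converges in probability to $\inf_\mu[\E\Phi_\mu(h_1)+c_\mu]$, where the functions $\Phi_\mu$ and the constants $c_\mu$ do not depend on the fields. One has $0\le\Phi_\mu''\le1$ \cite{AC}. The limit is convex in $\bar h$, and it becomes concave when $\bar h^2/2$ is subtracted. It is therefore differentiable in $\bar h$. By the exponential Markov inequality, $N^{-1}\sum_is^0_i$ converges in probability to the derivative.

Fix $t>0$ and let $\Psi=\ln\langle e^{y_t\cdot s}\rangle$. Let $w$ collect the standard Gaussians that define $J$, $h$ and $B_t$. Given $s^0=s$, the law of $w$ has the Brascamp--Lieb form with $V=-\ln P(s)$. This $V$ is convex, being $\ln Z$ minus an affine function. Also $|\nabla_w\Psi|^2\le KN$. So $\operatorname{Var}(\Psi|s^0)\le KN$.

By exchangeability, $\bar\Psi(s)=\E[\Psi|s^0=s]$ depends only on $\sum_is_i$. Suppose that $s$ and $s'$ differ at $\delta N$ sites. At fixed $w$, the two values of $\Psi$ differ by at most $2t\delta N$. The two functions $V$ differ by an affine function whose squared gradient is at most $K\delta N$. Interpolate linearly between them. The derivative of the mean of $\Psi$ along the interpolation is a covariance, which the Brascamp--Lieb inequality bounds by $K\sqrt\delta N$. Thus $|\bar\Psi(s)-\bar\Psi(s')|\le K\sqrt\delta N$. Since $N^{-1}\sum_is^0_i$ concentrates, $\operatorname{Var}\Psi=o(N^2)$.

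It\^o's formula gives
\[
\Psi=\frac N2\int_0^t(1+q_v)\,dv+\int_0^tm_v\cdot d\widetilde B_v\;,
\]
and the last term has variance at most $Nt$. So the variance of $t^{-1}\int_0^tq_v\,dv$ tends to zero. For $u\le v\le t$, Eq.~(\ref{SL}) gives $\E|q_v-q_u|\le2[\E(q_t-q_u)]^{1/2}$. It follows that
\[
\limsup_{N\to\infty}\E|q_u-\bar q|\le4\,\omega(\theta,t)^{1/2}\qquad\text{for every }t>0\;.
\]

For the second term of Eq.~(\ref{selfav}), pass to a subsequence attaining its upper limit, and then to one along which there are arbitrarily small fixed pure times $t$. By Eq.~(\ref{total}) and $\E\|J\|^2\le K$,
\[
\frac1N\,\E\big|\tr(JC_u)-\E[\tr(JC_t)|\cF_u]\big|\le K\,[\E(q_t-q_u)]^{1/2}\;.
\]
Equation (\ref{trJC}) replaces $\tr(JC_t)/N$ by $\beta^2(1-q_t)^2$, and the previous estimates replace $q_t$ by $\bar q$. The upper limit in $N$ in Eq.~(\ref{selfav}) is therefore at most $K\omega(\theta,0^+)^{1/2}$. By Proposition~\ref{prop:nosplit}, this vanishes as $\theta\to\infty$. \qed

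\end{document}
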